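# No Complementable Class of Timed Automata Is Complete for Assume-Guarantee Reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In assume-guarantee reasoning, a system of two components is verified through an assumption over their shared events. For finite automata a suitable assumption always exists and can be learned. For timed systems, assumptions are sought in subclasses of timed automata that can be complemented, such as event-recording automata (ERA). In this work, we prove that no such subclass can be complete. We construct two disjoint languages, each accepted by a timed automaton with two clocks, that no timed regular language with a timed regular complement separates. They are not separated by unambiguous timed automata or by one-clock alternating timed automata either. As a consequence, the symmetric assume-guarantee rule is incomplete even when arbitrary nondeterministic timed automata are allowed as assumptions. We also prove that the existence of an ERA separator, with no bound on its constants, is PSPACE-complete for natural constants and undecidable for rational constants.

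## 1 Introduction

Model checking a system of several components is expensive because their state spaces multiply. Assume-guarantee reasoning (AGR) avoids the product by checking each component against an *assumption* over the shared events. An automatic method searches for the assumption in some fixed class. The class is *complete* if it contains a suitable assumption for every correct system.

In 2003, Cobleigh et al. [11] showed that Angluin's L\* algorithm [4] finds assumptions for untimed systems. Their method is complete because finite automata are closed under hiding of private events and under complement. Timed automata are not closed under complement, and their inclusion problem is undecidable [1]. Lin et al. [18] therefore proposed a learning algorithm, TL\*, for the determinizable subclass of event-recording automata (ERA) [3]. They suggested applying it to other determinizable subclasses, and named the generation of timed assumptions as their goal. Timed AGR frameworks followed [8, 19], as did further learning algorithms for ERA [20] and for deterministic timed automata [22].

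However, a learner can only find an assumption that exists. An assumption is a language that *separates* the behaviors of one component from the behaviors on which the other violates the property [14]. Clemente et al. [10] observed that deterministic timed automata do not separate all disjoint pairs of timed regular languages. Their example consists of a language and its complement, so a richer complementable class handles it. This leaves the question whether some complementable class handles every pair. In other words, do timed automata have a separation theorem like those of Lusin and Craig?

In this work, we show that they do not. We give two disjoint languages $L_{\rm red}$ and $L_{\rm blue}$ such that, for every separator $S$, either $S$ or its complement is accepted by no timed automaton. This holds for automata with any number of clocks, silent transitions, rational constants and diagonal guards. The two languages themselves need only two clocks and the guards $x<1$ and $x>1$.

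One fixed system of two deterministic ERA thus defeats every determinizable subclass of timed automata, including those not yet defined. It also defeats Boolean combinations of boundedly ambiguous timed automata, and one-clock alternating timed automata. For the symmetric rule [5], it defeats all timed automata.

Since incompleteness cannot be avoided, a tool should be able to tell whether an assumption exists in its class. We settle this problem for ERA. It is PSPACE-complete when the constants are arbitrary natural numbers, as in [18], and undecidable when they may be rational.

Section 2 fixes notation and recalls the proof rules. Section 3 constructs the two languages and proves the incompleteness results. Section 4 treats the existence of ERA assumptions, and Section 5 concludes.

## 2 Preliminaries

Section 2.1 recalls timed automata and their symmetries, and Section 2.2 recalls assume-guarantee reasoning.

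### 2.1 Timed Languages and Timed Automata

A *timed word* over a finite alphabet $\Sigma$ is a finite sequence $(a_1,t_1)\cdots(a_n,t_n)$ with $a_i\in\Sigma$ and real times $0\le t_1\le\dots\le t_n$. Its positions are called *events*, and $t(e)$ is the time of event $e$.

**Definition 1. (Timed Automata)** [1]. A *timed automaton* (TA) has finitely many locations, some initial and some accepting, and finitely many clocks and transitions. A transition reads a letter or is silent, has a guard, and resets a set of clocks. A guard is a conjunction of constraints $x\sim q$ and $x-y\sim q$, where $q$ is rational and ${\sim}\in\{<,\le,\ge,>\}$.

A *configuration* consists of a location and, for each clock, the time of its last reset, initially $0$. A *run* is a sequence of transitions with nondecreasing firing times that satisfy the guards. A TA is *boundedly ambiguous* if, for some $d$, no word has more than $d$ accepting runs. It is *unambiguous* if one can take $d=1$.

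A language is *timed regular* if some TA accepts it. It is *complementable* if both it and its complement are timed regular. The languages of deterministic TA [1], event-clock automata [3] and the logic MITL [2] are complementable.

An *ERA* is a TA without silent transitions that has one clock $x_a$ for each letter $a$, reset exactly when $a$ is read. Its guards are conjunctions of constraints $x_a\sim n$ with $n\in\mathbb N$. A *rational ERA* may use rational constants.

**Definition 2. (Warps).** Let $h=1/m$ for a positive integer $m$. An *$h$-warp* is an increasing bijection $\pi:\mathbb R\to\mathbb R$ such that $\pi(0)=0$ and $\pi(t+h)=\pi(t)+h$ for all $t$.

The $h$-warps form a group and fix all multiples of $h$. They act on words, configurations and runs by moving every time that occurs in them. For $q\in h\mathbb Z$ we have $t-t'\sim q$ if and only if $\pi(t)-\pi(t')\sim q$. So in a TA with constants in $h\mathbb Z$, an $h$-warp maps runs bijectively to runs. This invariance is standard; see for instance [6].

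### 2.2 Assume-Guarantee Reasoning

A *component* $M$ is a deterministic ERA over the shared alphabet $\Sigma$ and a private alphabet of its own. Its *visible language* $V(M)$ is obtained by erasing the private events from its accepted words. Two components *satisfy* a property $P$, which is a timed language over $\Sigma$, if $V(M_1)\cap V(M_2)\subseteq P$.

The *asymmetric rule* [11] derives this from an assumption $S$ over $\Sigma$ such that
$$V(M_1)\cap S\subseteq P,\qquad V(M_2)\subseteq S.\tag{1}$$
The *symmetric rule* [5] derives it from two assumptions such that
$$V(M_1)\cap S_1\subseteq P,\qquad V(M_2)\cap S_2\subseteq P,\qquad \overline{S_1}\cap\overline{S_2}\subseteq P.\tag{2}$$
For untimed systems, both rules are complete with regular assumptions.

A language $S$ *separates* $L_1$ from $L_2$ if $L_1\subseteq S$ and $S\cap L_2=\emptyset$. Thus (1) says that $S$ separates $V(M_2)$ from $V(M_1)\setminus P$.

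## 3 Two Timed Languages without a Complementable Separator

The words of our languages describe red and blue chords drawn between two lines. Two clocks suffice to follow one chord through the word, and a geometric invariant prevents a red chord and a blue chord from both reaching the end. We then build words on which an automaton with few clocks can exclude neither color. Section 3.1 defines the languages, Section 3.2 builds the words, and Section 3.3 gives the analysis.

### 3.1 The Languages $L_{\rm red}$ and $L_{\rm blue}$

**Diagrams and Rules.** A *diagram* is a finite set of *chords*, each red or blue, with two linear orders called *line 1* and *line 2*. We write it as (line 1 ; line 2), using $r$ for red chords and $b$ for blue ones. Two chords are *parallel* if they have the same order on both lines, and they *cross* otherwise.

There are five *rules*. Each has a left diagram, a right diagram, and a successor relation between their chords.

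| Rule | Left | Right | Successors |
|---|---|---|---|
| start | empty | $(r\,b\;;\;r\,b)$ | none |
| split | $(r\,b\;;\;r\,b)$ | $(r_0b_0r_1b_1\;;\;r_0b_0r_1b_1)$ | $r\to r_0,r_1$ and $b\to b_0,b_1$ |
| switch | $(b_0r_0b_1r_1\;;\;r_0b_0r_1b_1)$ | $(r_0b_1r_1b_0\;;\;r_1b_0r_0b_1)$ | each chord to its namesake |
| merge | $(b_1r_0b_0r_1\;;\;r_1b_0r_0b_1)$ | $(b\,r\;;\;r\,b)$ | $r_0,r_1\to r$ and $b_0,b_1\to b$ |
| end | $(b\,r\;;\;r\,b)$ | empty | none |

The rules have the following property.

$(\ast)$ *If a red chord and a blue chord of a left diagram are parallel, then every successor of the first is parallel to every successor of the second.*

Indeed, on the right of split all chords are parallel. On the left of switch the parallel red-blue pairs are $\{r_0,b_1\}$ and $\{r_1,b_0\}$, and both remain parallel. On the left of merge and end all chords cross.

**Rows.** For each line $s\in\{1,2\}$, the alphabet $\Sigma$ contains:

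- a red and a blue *idle* letter;
- an *input* letter for each chord on the left of each rule;
- an *output* letter for each chord on the right of each rule.

Input and output letters have the color of their chord. A *row* of a rule is a word
$$u_1I_1O_1v_1\;u_2I_2O_2v_2 .$$
Here $I_s$ and $O_s$ list the rule's input and output letters of line $s$ in the order of that line. The words $u_s,v_s$ consist of idle letters of line $s$. They are empty for start and end, and arbitrary otherwise. The *entries* of a row are its idle and input events. The *exits* are its idle and output events.

A timed word is *well formed* if it consists of a start row, any sequence of split, switch and merge rows, and an end row. The division into rows is unique.

An exit $f$ is *linked* to an entry $e$ on the same line of the next row if
$$t(e^-)<t(f)+1<t(e),$$
where $e^-$ is the event just before $e$ in the word. In particular, $e$ is the first event later than $t(f)+1$.

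**Definition 3. (Threads).** A *thread* of color $\kappa$ in a well-formed word chooses an entry and an exit of color $\kappa$ on each line of each row. In the start row it chooses only exits, and in the end row only entries. Two conditions must hold.

1. In every other row, one of the following holds:
   - on both lines, the entry and the exit are the same idle event;
   - the rule has chords $\chi\to\chi'$ such that, on both lines, the entry is the input event of $\chi$ and the exit is the output event of $\chi'$.
2. On each line, each chosen exit is linked to the chosen entry of the next row.

The language $L_\kappa$ consists of the well-formed words that have a thread of color $\kappa$.

**Lemma 1.** *The languages $L_{\rm red}$ and $L_{\rm blue}$ are disjoint. Each is accepted by a TA with two clocks, no silent transitions, and only the constraints $x<1$ and $x>1$.*

*Proof.* The automaton guesses a thread, and checks well-formedness and condition 1 in its locations. For line $s$, it resets a clock $x_s$ at the chosen exit. If $e$ is the next chosen entry on that line, it tests $x_s<1$ at $e^-$ and $x_s>1$ at $e$.

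Suppose that a word has both a red and a blue thread. Their events are distinct, since they have different colors. Call the threads *parallel* at the entries, or at the exits, of a row if the same thread comes first on both lines.

The threads are parallel at the exits of the start row. Links preserve their order on each line, because the first event later than $t+1$ depends monotonically on $t$.

Now consider one row. If some thread uses idle events there, the order of the threads on each line is unchanged, because the block $I_sO_s$ contains no idle event. Otherwise $(\ast)$ applies. In both cases parallel entries give parallel exits.

By induction the threads are parallel at the entries of the end row. But the two chords of that row cross, a contradiction. $\square$

### 3.2 The Hard Words

Fix an integer $c\ge1$ and a unit $h=1/m$. We construct a timed word $w_{c,h}$, first its letters and then its times. All warps below are $h$-warps.

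**Untimed Construction.** We maintain a current diagram. Suppose some of its chords are consecutive on both lines and form the left diagram of a rule. To *apply* the rule is to replace them in place by the right diagram and to emit a row. The remaining chords appear in that row as idle letters, in their order. So the entries of the row list the old diagram, and the exits list the new one.

A *pair* is a red chord and a blue chord that are adjacent on both lines. It is *straight* if it has the form $(r\,b\;;\;r\,b)$ and *twisted* if it has the form $(b\,r\;;\;r\,b)$.

A *plan* is a term built from two constants $\mathsf R,\mathsf B$ and a binary operation $\star$. A plan is executed on a diagram partitioned into straight pairs, and it replaces each pair in place by a twisted pair.

To execute $\mathsf R$ (respectively $\mathsf B$), twist all pairs and emit nothing. We call the boundary between the previous row and the next row a *red* (respectively *blue*) *jump*.

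To execute $\tau_0\star\tau_1$, perform the following steps.

1. Apply split to each pair in turn. Each pair becomes a group of four chords.
2. Execute $\tau_0$ once, on the pairs $\{r_0,b_0\}$ and $\{r_1,b_1\}$ of all groups together.
3. Apply switch to each group in turn.
4. Execute $\tau_1$ once, on the pairs $\{r_0,b_1\}$ and $\{r_1,b_0\}$ of all groups together.
5. Apply merge to each group in turn.

In steps 2 and 4, a twisted pair inherits the names of the pair it replaces. The table of rules shows that each step produces the shape required by the next.

The *capacity* of a plan for a color $\kappa$ is defined as follows. The constant of color $\kappa$ has capacity $c$, the other constant has capacity $0$, and
$$\mathrm{cap}_\kappa(\tau_0\star\tau_1)=\left\lfloor\frac{\mathrm{cap}_\kappa(\tau_0)+\mathrm{cap}_\kappa(\tau_1)}2\right\rfloor .$$
Without the rounding, the two capacities of a plan would always sum to $c$. The construction works because the rounding losses can be accumulated.

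**Lemma 2.** *Some plan of depth $O(c\log(c+1))$ has capacity $0$ for both colors.*

*Proof.* Let $\ell$ be least with $2^\ell>c$. For $k=c,\dots,0$ we define a plan $\tau^{(k)}$ with red capacity $0$ and blue capacity at most $k$. Put $\tau^{(c)}=\mathsf B$, and for $k\ge1$ put
$$\tau^{(k-1)}=\bigl(\cdots\bigl((\mathsf R\star\tau^{(k)})\star\tau^{(k)}\bigr)\cdots\bigr)\star\tau^{(k)},$$
with $\ell$ copies of $\tau^{(k)}$.

The red capacity starts at $c$ and is halved $\ell$ times, so it ends at $0$. The blue capacity starts at $0$ and never exceeds $k-1$, since $\lfloor((k-1)+k)/2\rfloor=k-1$. The plan $\tau^{(0)}$ has depth at most $c\ell$. $\square$

The letters of $w_{c,h}$ are obtained by applying start, executing $\tau^{(0)}$, and applying end. Each boundary between rows carries at most one jump.

**Timing.** Number the rows from $0$. The events of row $i$ receive distinct times in $(i,i+h)$. The *phase* of such an event is its time minus $i$.

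We choose phases row by row. By density, the phases of row $i+1$ can be interleaved with the exit phases of row $i$ in any prescribed way, without ties. An exit is linked to an entry exactly when that entry is the first event of row $i+1$ after it in this merged order.

At a boundary without a jump, the exits and the next entries list the same diagram. We put each exit immediately before its own entry, so that every chord is linked on both lines.

At a jump we do the same on line 2. On line 1, each pair has two consecutive exits $r,b$ and two entries $b',r'$. These entries are adjacent events, since the next rule is applied to a union of pairs. We make the four phases consecutive in the merged order, as follows:
$$\text{red jump: } r<b<b'<r',\qquad\qquad \text{blue jump: } b'<r<r'<b.\tag{3}$$
In the first order, $b$ is linked to $b'$ but $r$ is not linked to $r'$. In the second order it is the other way round. This completes the definition of $w_{c,h}$.

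**Repairs.** Fix a color $\kappa$. Let $T_1<\dots<T_p$ be the times of its jumps, where the boundary before row $i$ has time $i$. Put $T_0=0$ and $T_{p+1}=\infty$. Let $E_k$ be the set of pairs twisted at $T_k$.

For each $j\in E_k$, choose an open interval $J_{k,j}\subseteq(0,h)$ that contains the four phases (3) of that pair and no other phase of the merged order. For fixed $k$, choose these intervals pairwise disjoint. Choose also a warp $\pi_{k,j}$ with two properties:

- it is the identity outside $J_{k,j}+h\mathbb Z$;
- replacing $b',r'$ by their images, while leaving $r,b$ where they are, turns the order in (3) into the other one.

Let $Z=(Z_1,\dots,Z_p)$ with $Z_k\subseteq E_k$. These are the pairs that we leave unrepaired. Put
$$\sigma_k=\prod_{j\in E_k\setminus Z_k}\pi_{k,j},\qquad \Pi_k=\sigma_1\circ\dots\circ\sigma_k,\qquad \Pi_0=\mathrm{id}.$$
The factors of $\sigma_k$ commute because they move disjoint sets.

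The word $w_\kappa(Z)$ is obtained from $w_{c,h}$ by moving every time $t\in[T_k,T_{k+1})$ to $\Pi_k(t)$. Warps fix the integers, so this is a timed word with the same letters. Note that $w_\kappa(E_1,\dots,E_p)=w_{c,h}$.

As an example, let $c=1$. The plan is $\mathsf R\star\mathsf B$, and the word consists of

start, split, (red jump), switch, (blue jump), merge, end.

At the red jump both $r_0$ and $r_1$ lose their links, and repairing either one creates a red thread. An automaton with one clock carries only one phase across that jump, so it cannot notice the repair of at least one of the two pairs. The same holds for blue. The nested plan of Lemma 2 achieves this against $c$ clocks.

### 3.3 Analysis of the Construction

Lemma 3 shows that $c$ unrepaired pairs per jump are too few to stop all threads.

**Lemma 3.** *If $|Z_k|\le c$ for all $k$, then $w_\kappa(Z)\in L_\kappa$.*

*Proof.* At a boundary that is not a jump of color $\kappa$, both rows are moved by the same warp. So every chord of color $\kappa$ remains linked on both lines.

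At $T_k$, apply $\Pi_{k-1}^{-1}$ to both rows, which does not affect links. The earlier row is then as in $w_{c,h}$, and the later row is moved by $\sigma_k$. Hence the chord of color $\kappa$ of every pair outside $Z_k$ is linked on both lines.

Consider the execution of an occurrence $\tau$ of a subplan. Call one of its pairs *intact* if a thread of color $\kappa$ can be continued from the exits of that pair in the row before the execution to the entries of the replacing pair in the row after it. Otherwise call the pair *broken*. We claim that at most $\mathrm{cap}_\kappa(\tau)$ pairs are broken.

For the constants, this was just shown. Let $\tau=\tau_0\star\tau_1$, and let $\beta,\beta_0,\beta_1$ be the numbers of broken pairs in the three executions.

Split turns the chord of color $\kappa$ of a pair into two chords. If one of these lies in an intact pair both in step 2 and in step 4, then the original pair is intact. Indeed, the thread follows that chord through split, switch and merge, and is idle in the rows that treat other groups.

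So each broken pair gives two chords of color $\kappa$, each of which lies in a broken pair in step 2 or in step 4. Every pair contains only one chord of color $\kappa$, and therefore $2\beta\le\beta_0+\beta_1$. Since $\beta$ is an integer, the claim follows by induction.

The plan $\tau^{(0)}$ has capacity $0$, so the pair created by start is intact. $\square$

Theorem 1 is the main result.

**Theorem 1.** *Let $C$ be a TA with at most $c$ clocks and constants in $h\mathbb Z$. If $C$ accepts $w_{c,h}$, then it accepts a word of $L_{\rm red}$ and a word of $L_{\rm blue}$. Consequently, no complementable language separates $L_{\rm red}$ from $L_{\rm blue}$.*

*Proof.* Fix an accepting run on $w_{c,h}$ and a color $\kappa$. Let $\gamma_k$ be the configuration after all transitions fired before time $T_k$. Let $Z_k$ be the set of $j\in E_k$ such that $J_{k,j}+h\mathbb Z$ contains a reset time of $\gamma_k$. Then $|Z_k|\le c$, and $\sigma_k$ fixes $\gamma_k$.

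For each $k$, apply $\Pi_k$ to the part of the run fired in $[T_k,T_{k+1})$. The result is a run fired in the same interval. For $k\ge1$ it begins in
$$\Pi_k(\gamma_k)=\Pi_{k-1}(\sigma_k(\gamma_k))=\Pi_{k-1}(\gamma_k),$$
which is where the preceding part ends. The parts therefore form an accepting run on $w_\kappa(Z)$. This word is in $L_\kappa$ by Lemma 3.

Now let $S$ be a separator, and suppose that TA accept both $S$ and $\overline S$. Choose $c$ and $h$ that suit both automata. One of them accepts $w_{c,h}$, so its language meets both $L_{\rm red}$ and $L_{\rm blue}$. But $S$ misses $L_{\rm blue}$, and $\overline S$ misses $L_{\rm red}$. $\square$

The proof never uses that there are finitely many locations. Adding stacks, counters or other untimed memory to the separator therefore does not help.

Theorem 2 excludes two further kinds of assumptions, which need not be complementable. One-clock alternating timed automata [17, 21] have no silent transitions and are closed under Boolean operations. They capture metric temporal logic with future modalities over finite timed words [21].

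**Theorem 2.** *No language of either of the following kinds separates $L_{\rm red}$ from $L_{\rm blue}$:*

*(a) a Boolean combination of languages of boundedly ambiguous TA;*

*(b) the language of a one-clock alternating timed automaton.*

*Proof.* (a) Let $S$ be a Boolean combination of the languages of $C_1,\dots,C_n$. Suppose that $C_i$ has $c_i\ge1$ clocks and at most $d_i\ge1$ accepting runs on each word. Put $c=\sum_i c_id_i$, and choose $h$ so that all constants lie in $h\mathbb Z$. Fix a color $\kappa$. Let $F(Z)$ be $1$ if $w_\kappa(Z)\in S$, and $0$ otherwise.

Fix $k$ and all components of $Z$ other than $Z_k$. We claim that $F$ is then a polynomial of degree at most $c$ in the indicator vector $z$ of $Z_k$.

Apply $\Pi_{k-1}^{-1}$ to the whole word. This preserves the number $N_i$ of accepting runs of $C_i$. The result has the form $u\,\sigma_k(v)$, where $u$ lies before $T_k$, $v$ lies after $T_k$, and neither depends on $Z_k$.

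The number of accepting runs that are in configuration $\gamma$ at $T_k$ is a product of two numbers: the runs on $u$ that reach $\gamma$, and the accepting runs on $v$ from $\sigma_k^{-1}(\gamma)$. The configuration $\sigma_k^{-1}(\gamma)$ depends on at most $c_i$ coordinates of $z$, one for each clock. Only finitely many $\gamma$ contribute for some $z$. So $N_i$ is a polynomial of degree at most $c_i$ in $z$.

Acceptance by $C_i$ has the indicator $1-\prod_{l=1}^{d_i}(1-N_i/l)$, of degree at most $c_id_i$. A Boolean function is a multilinear polynomial in its arguments, which proves the claim.

A polynomial of degree at most $c$ on 0-1 vectors is determined by its values on vectors with at most $c$ ones. Indeed, in its multilinear form, the coefficient of a monomial is an alternating sum of the values on the subsets of that monomial.

Suppose that $S$ is a separator and $\kappa$ is red. By Lemma 3, $F(Z)=1$ whenever all $|Z_k|\le c$. By the claim, we can drop the size restrictions for $k=1,\dots,p$, one after another. So $F$ is identically $1$, and $w_{c,h}\in S$. The same argument for blue gives $w_{c,h}\notin S$, a contradiction.

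(b) Let the automaton have location set $Q$ and constants in $h\mathbb Z$. Take $n>4^{|Q|}$ and the diagram
$$(b_1r_1\cdots b_nr_n\;;\;r_nb_n\cdots r_1b_1).$$
Apply merge $n-1$ times and then end. Time the emitted rows as rows $1,\dots,n$ without jumps, and call the result $v$. From every chord of the diagram, a thread can be continued to the end of $v$.

For a chord $\chi$ and a line $s$, choose $t_s(\chi)\in(0,h)$ so that an exit at this time is linked to the entry of $\chi$ on line $s$ of row $1$. Let $\mathrm{Acc}(t)\subseteq Q$ be the set of locations from which $v$ is accepted when the clock was last reset at time $t$. By the pigeonhole principle, there are $i<j$ with
$$\mathrm{Acc}(t_2(r_i))=\mathrm{Acc}(t_2(r_j)),\qquad \mathrm{Acc}(t_2(b_i))=\mathrm{Acc}(t_2(b_j)).$$

Let $u$ and $u'$ be the start rows with the increasing times
$$t_1(r_i),\,t_1(b_j),\,t_2(r_i),\,t_2(b_i)\qquad\text{and}\qquad t_1(r_i),\,t_1(b_j),\,t_2(r_j),\,t_2(b_j).$$
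Then $uv\in L_{\rm red}$ through $r_i$, and $u'v\in L_{\rm blue}$ through $b_j$.

After a start row, the acceptance condition of the automaton is a Boolean combination of statements $q\in\mathrm{Acc}(t_l)$. Here $t_0=0$, and $t_1,\dots,t_4$ are the times of the row. The combination is the same for $u$ and $u'$, because a warp maps $u$ to $u'$. The truth values are the same by the choice of $i$ and $j$. So the automaton accepts both $uv$ and $u'v$, or neither. $\square$

Theorem 3 restates these results for verification.

**Theorem 3.** *There are two components that satisfy a property $P$ of the form "the letter $\#$ never occurs", for which the following hold.*

1. *No assumption that is complementable, or of a kind listed in Theorem 2, satisfies the premises (1) of the asymmetric rule.*
2. *No timed regular assumptions at all satisfy the premises (2) of the symmetric rule.*

*Proof.* Let $\#$ be the last letter of the end row. The automata of Lemma 1 can be taken to read $\#$ exactly when they enter their accepting location, which has no outgoing transitions.

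We turn each automaton into a component. Introduce a private letter for each clock, whose event-recording clock takes the place of that clock. Introduce also a private letter for each transition. Replace a transition $e$ by a path that first reads the letter $e$ under the guard of $e$. Under the guard $x_e\le0$, the path then reads the shared letter of $e$ and the letters of the clocks that $e$ resets. Make all locations accepting.

This gives deterministic ERA $M_1,M_2$ with
$$V(M_1)\setminus P=L_{\rm blue},\qquad V(M_2)\setminus P=L_{\rm red}.$$
They satisfy $P$ by Lemma 1. An assumption satisfying (1) separates $L_{\rm red}$ from $L_{\rm blue}$, so Theorems 1 and 2 give the first claim.

Suppose that timed regular $S_1,S_2$ satisfy (2), and choose $c$ and $h$ that suit both. The word $w_{c,h}$ is not in $P$, so it lies in $S_1$ or in $S_2$. By Theorem 1, that language meets both $L_{\rm red}$ and $L_{\rm blue}$. This contradicts the first or the second premise. $\square$

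**Limits of the Result.** Strict guards are necessary in Lemma 1, by the digitization argument of [16]. Suppose that disjoint languages $L_1,L_2$ are accepted with integer constants and non-strict guards. Both are then closed under the map $u\mapsto\lfloor u\rfloor$ that rounds all times down. So $\{u:\lfloor u\rfloor\in L_1\}$ separates them. This language is complementable, because a TA with a silent tick at each integer time can run a deterministic finite automaton on $\lfloor u\rfloor$.

Also, some restriction on the form of assumptions is necessary: decidable premises alone cause no obstruction. Start from the pair $(L_{\rm red},L_{\rm blue})$ and go through all TA in order. Add each language to the first side if it misses the second side. Otherwise, add it to the second side if it misses the first. The union $S$ of the first sides is a separator. For a given TA, the stage at which it is treated decides whether its language is contained in $S$ and whether it misses $S$. This separator is defined by an infinite process, and it saves no verification work.

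**Comparison.** The closest earlier result is [10, Example 4.1], a pair with no deterministic separator. That pair has a complementable separator, and the obstruction is that a deterministic automaton cannot store unboundedly many times. Theorem 1 allows both the separator and its complement to guess which times to store.

For finite automata, Göös et al. [13] show that unambiguous separators may need superpolynomial size. By Theorem 2, unambiguous timed separators may not exist at any size. Colcombet [12] raised the corresponding question for register automata with equality tests. Our construction uses the order of time and says nothing about that case.

The accumulation of rounding losses in Lemma 2 was suggested by the nested-interval instances that Chuzhoy and Naor [9] use for machine scheduling.

## 4 Deciding the Existence of Event-Recording Assumptions

By Section 2.2, the existence of an assumption is a separation problem for two TA, in which private events become silent transitions. Bouyer et al. [7] solved the related diagnosis problem for ERA with a given granularity and a given largest constant. Clemente et al. [10] removed the bound on the constants for deterministic separators with a given number of clocks, where the separator chooses its own resets. Section 4.1 removes the bound for ERA, and Section 4.2 shows that the granularity must be given.

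### 4.1 Natural Constants

The *index* of a clock value $x$ is $\lfloor x\rfloor+\lceil x\rceil$. Write $u\approx_K v$ if $u$ and $v$ have the same letters and the following holds just before each event. For each letter $b$, the clock $x_b$ has equal indices in the two words, or has index above $2K$ in both. The next lemma is the usual region argument (cf. [7]).

**Lemma 4.** *Timed regular languages $L_1,L_2$ are separated by an ERA with constants at most $K$ if and only if there are no $u\in L_1$ and $v\in L_2$ with $u\approx_Kv$.*

*Proof.* Such an ERA cannot distinguish equivalent words.

Conversely, add the clocks $x_b$ to a TA for $L_1$. Split each visible transition according to the indices of these clocks, capped at $2K+1$, and label it with the guard that describes them. The region construction [1] gives a finite automaton over guarded letters. Read as an ERA, it accepts exactly the words equivalent to some word of $L_1$. $\square$

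**Theorem 4.** *Given two TA with natural constants, it is PSPACE-complete to decide whether some ERA separates their languages $L_1,L_2$. If one does, then one with exponentially bounded constants does.*

*Proof.* If $L_2$ is universal, then separability means that $L_1$ is empty. This is PSPACE-hard [1]. We turn to the upper bound.

*Codes.* Encode an event with letter $a$ and preceding delay $d$ by $\lfloor d\rfloor$ *ticks* followed by a symbol $(a,e)$. Here $e(b)\in\{0,1,2\}$ is the growth of the index of $x_b$ during the last $d-\lfloor d\rfloor$ time units. A tick raises every index by $2$.

The codes of the words of $L_i$ form a regular language. To see this, add to the automaton a clock $y_b$ for each letter $b$. It is reset by $b$, and silently on reaching $1$, so it holds the fractional part of $x_b$. Clocks that reach $1$ together are reset together. Emit a tick when this happens to the clock of the latest letter, or to all clocks before the first event.

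The value $e(b)$ is determined by three bits: whether $y_b$ was zero after the last tick or event, whether it has reached $1$ since, and whether it is zero now. The region construction thus gives a finite automaton $N_i$ for the codes. Its states have polynomial size, and its transitions can be checked in polynomial space.

*A product graph.* Let $G$ have vertices $(q_1,q_2,D)$, where $q_i$ is a state of $N_i$ and $D\subseteq\Sigma$ is a set of *released* letters. There are four kinds of edges.

- Both automata read a tick.
- One automaton reads a tick, provided that $D=\Sigma$.
- A letter $b\notin D$ is released, that is, added to $D$.
- The automata read $(a,e_1)$ and $(a,e_2)$, where $e_1(b)=e_2(b)$ for all $b\notin D$. Then $a$ is removed from $D$. We call this an *$a$-edge*.

Along a path, the *count* of an unreleased letter $b$ is the total growth of its index since the last $b$-edge, or since the beginning. It is the same in both codes. A *$k$-path* leads from initial states with $D=\emptyset$ to accepting states, and releases letters only when their count is at least $k$.

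A $(2K+1)$-path spells the codes of words $u\in L_1$ and $v\in L_2$ with $u\approx_Kv$. Let $n$ be the number of vertices of $G$, and put $K_0=|\Sigma|\,n$.

*Claim. If $u\approx_{K_0}v$ for some $u\in L_1$ and $v\in L_2$, then $k$-paths exist for all $k$.*

Read the two codes together along accepting runs of $N_1$ and $N_2$. Release each letter as soon as its count is at least $2K_0$. We check that this gives a path in $G$.

If corresponding delays have different numbers of ticks, then both have at least $K_0$, because the clock of the preceding letter measures the delay. (For the first delay, every clock does.) After $K_0$ joint ticks we have $D=\Sigma$, and the remaining ticks can be read separately. At an event, an unreleased index grows from less than $2K_0$ to at most $2K_0+1$. So the two new indices are equal, as the edge requires.

Consider a release of $b$ on this path. Its *segment* starts after the last $b$-edge, or at the beginning, and ends with the edge at which the count of $b$ reaches or passes $2K_0$. At least $K_0$ edges of the segment raise this count.

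A letter read within the segment afterwards has a count no larger than that of $b$. It is therefore not released in the rest of the segment. So the segment contains at most $|\Sigma|-1$ releases, and some part of it without releases contains $n$ raising edges. That part contains a cycle that raises the count of $b$ and has no release and no $b$-edge.

Choose such a cycle for every release, and insert $k$ further copies of each cycle just before it. Consider the stretch from the start of the segment of a release of $b$ up to that release. A chosen cycle that starts in this stretch also ends in it, since it contains no release. Hence no copy inserted in the stretch contains a $b$-edge. The count of $b$ at its release is thus at least $k$, which proves the claim.

*Conclusion.* If there is no $(2K_0+1)$-path, then the claim and Lemma 4 give a separator with constants at most $K_0$. If there is one, then the hypothesis of the claim holds. Equivalent words then exist for every $K$, and there is no separator.

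The number $K_0$ is exponential in the input size. A $(2K_0+1)$-path can be guessed in polynomial space, with counts capped at $2K_0+1$ and stored in binary. Savitch's theorem completes the proof. $\square$

When the answer is positive, the separator of Lemma 4 is a computable regular language over a finite alphabet of guarded letters, so L\* can learn it.

Theorem 4 can also be applied to a deterministic TA and its complement. It then decides whether some ERA accepts the language of that automaton, which is the hypothesis on which TL\* rests.

### 4.2 Rational Constants

**Theorem 5.** *It is undecidable whether the languages of two given TA are separated by a rational ERA, even over a one-letter alphabet.*

*Proof.* Call the delays $g_i=t_{2i}-t_{2i-1}$ of a word its *gaps*, and call the other delays *pauses*. An ERA over one letter observes only gaps and pauses.

A TA can store a phase in $[0,1)$ in a clock that is silently reset on reaching $1$. It can guess new phases and compare phases with constants. After a pause as long as it likes, it can emit a gap between two stored phases.

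Let $B$ accept the words of length divisible by four in which every gap starts at an integer time and $g_{2i-1}=g_{2i}\in(0,1)$ for all $i$.

Given a deterministic two-counter machine, let $A$ simulate it. In the style of [15], the counter value $n$ is represented by the phase $2^{-n-1}$. For a counter with phase $p$:

- to increment, $A$ guesses the new phase $p'\in(0,p)$ and emits the gaps $p'$ and $p-p'$;
- to decrement a nonzero counter, it guesses $p'\in(p,1)$ and emits the gaps $p$ and $p'-p$;
- to test for zero, it tests $p>3/8$.

After each instruction, $A$ increments a third counter. It may then emit the old and the new phase of that counter as two final gaps, and accept. It cannot continue past a halt.

Suppose that the machine never halts. Consider an ERA whose constants are multiples of $1/m$ and at most $K$. Run the exact simulation, with all pauses above $K$, until both final gaps lie in $(0,1/m)$. All earlier paired gaps are equal. Making the last two equal as well gives the gaps of a word of $B$, whose pauses can also be taken above $K$. The ERA cannot distinguish the two words, so it is not a separator.

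Suppose that the machine halts after $T$ instructions, and put $m=2^{2T+4}$. Assume that a word $u$ of $A$ and a word of $B$ are indistinguishable by the constants $0,1/m,\dots,1$. Then paired gaps of $u$ differ by less than $1/m$.

An update therefore turns an error $\delta$ in a phase into an error of at most $2\delta+1/m$. During the first $T$ instructions all errors stay below $2^{-T-4}$. So all tests are answered correctly, and $u$ simulates at most $T$ instructions. Its two final gaps then differ by at least $2^{-T-1}-2^{-T-3}>1/m$, a contradiction.

By Lemma 4, applied with time unit $1/m$, a separator exists. Thus a rational ERA separates $L(A)$ from $L(B)$ exactly when the machine halts. $\square$

## 5 Conclusion and Future Work

We showed that disjoint timed regular languages need not have a complementable separator. Hence no determinizable class of assumptions over the shared events is complete for timed assume-guarantee reasoning, whatever learning algorithm is used. The symmetric rule is incomplete even with unrestricted timed automata. For ERA with natural constants, a tool can decide in polynomial space whether a separator exists.

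Two questions remain open. Our languages need two clocks, and we do not know whether disjoint one-clock languages always have a complementable separator. Also, $w_{c,h}$ and its repairs have length $2^{O(c\log c)}$. On words of length at most $n$, a separator or its complement therefore needs $\Omega(\log n/\log\log n)$ clocks. We do not know whether polylogarithmically many clocks always suffice.

## References

1. Alur, R., Dill, D.L.: A theory of timed automata. Theoretical Computer Science 126(2), 183–235 (1994)
2. Alur, R., Feder, T., Henzinger, T.A.: The benefits of relaxing punctuality. Journal of the ACM 43(1), 116–146 (1996)
3. Alur, R., Fix, L., Henzinger, T.A.: Event-clock automata: A determinizable class of timed automata. Theoretical Computer Science 211(1-2), 253–273 (1999)
4. Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation 75(2), 87–106 (1987)
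5. Barringer, H., Giannakopoulou, D., Păsăreanu, C.S.: Proof rules for automated compositional verification through learning. In: Proceedings of SAVCBS (2003)
6. Bojańczyk, M., Lasota, S.: A machine-independent characterization of timed languages. In: Proceedings of ICALP (2012)
7. Bouyer, P., Chevalier, F., D'Souza, D.: Fault diagnosis using timed automata. In: Proceedings of FoSSaCS (2005)
8. Chen, H., Su, Y., Zhang, M., Liu, Z., Mi, J.: Learning assumptions for compositional verification of timed automata. In: Proceedings of CAV (2023)
9. Chuzhoy, J., Naor, J.: New hardness results for congestion minimization and machine scheduling. Journal of the ACM 53(5), 707–721 (2006)
10. Clemente, L., Lasota, S., Piórkowski, R.: Timed games and deterministic separability. In: Proceedings of ICALP (2020), arXiv:2004.12868
11. Cobleigh, J.M., Giannakopoulou, D., Păsăreanu, C.S.: Learning assumptions for compositional verification. In: Proceedings of TACAS. vol. 2619, pp. 331–346 (2003)
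12. Colcombet, T.: Unambiguity in automata theory. In: Proceedings of DCFS (2015)
13. Göös, M., Kiefer, S., Yuan, W.: Lower bounds for unambiguous automata via communication complexity. In: Proceedings of ICALP (2022)
14. Gupta, A., McMillan, K.L., Fu, Z.: Automated assumption generation for compositional verification. In: Proceedings of CAV (2007)
15. Henzinger, T.A., Kopke, P.W., Puri, A., Varaiya, P.: What's decidable about hybrid automata? Journal of Computer and System Sciences 57(1), 94–124 (1998)
16. Henzinger, T.A., Manna, Z., Pnueli, A.: What good are digital clocks? In: Proceedings of ICALP (1992)
17. Lasota, S., Walukiewicz, I.: Alternating timed automata. ACM Transactions on Computational Logic 9(2) (2008)
18. Lin, S.W., André, É., Dong, J.S., Sun, J., Liu, Y.: An efficient algorithm for learning event-recording automata. In: Proceedings of ATVA (2011)
19. Lin, S.W., André, É., Liu, Y., Sun, J., Dong, J.S.: Learning assumptions for compositional verification of timed systems. IEEE Transactions on Software Engineering 40(2), 137–153 (2014)
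20. Majumdar, A., Mukherjee, S., Raskin, J.F.: Greybox learning of languages recognizable by event-recording automata. In: Proceedings of ATVA (2024), arXiv:2408.12551
21. Ouaknine, J., Worrell, J.: On the decidability and complexity of metric temporal logic over finite words. Logical Methods in Computer Science 3(1) (2007)
22. Waga, M.: Active learning of deterministic timed automata with Myhill-Nerode style characterization. In: Proceedings of CAV (2023), arXiv:2305.17742
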